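# Which Modules Can Be Plugged into ADMM? Convergence Forces a Gradient, and a Uniform Rate Forces Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth subproblem of the Alternating Direction Method of Multipliers (ADMM) is often handed to a cheap module, such as a few conjugate gradient steps or a trained network. We determine which modules can be used without error control. A module maps the gradient of the subproblem to a correction of the iterate, and acts blockwise on problems of any size. A continuous module that is not a gradient field makes ADMM fail on a linear program, however accurate it is. Conversely, under a step-size condition, every strongly monotone gradient module drives the residuals to zero whenever the objective is piecewise linear-quadratic plus Lipschitz. However, no nonlinear module has any worst-case rate that is uniform over linear programs. Only symmetric linear modules have one. Finally, for every positive definite matrix and every number of conjugate gradient steps too small to be exact, warm-started ADMM diverges on some problem with that subproblem matrix, from an open set of initial points.

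**Index Terms.** Task-specific ADMM, inexact subproblems, nonlinear preconditioning, conjugate gradients, convergence analysis.

## I. Introduction

Many models in image restoration, compressive sensing and machine learning take the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

with a smooth convex fidelity $f$ and a convex regularizer $g$. ADMM is a standard solver for (1). Its $y$-step is usually explicit, whereas its $x$-step is a large system of equations. Implementations therefore replace the $x$-step by a few warm-started inner iterations [2], [3], or by a learned module.

Liu, Mu and Zhang [1] asked how such modules can be embedded without losing optimality or the convergence rate. Their GO-ADMM accepts an arbitrary module, but guards it with a correction step, a problem-dependent acceptance test and a numerical fallback. This leaves a basic question: *which modules need a guard?*

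We answer this question for modules that act on the subproblem residual. The answer depends on the structure of the module, and no amount of accuracy replaces that structure. Table I summarizes it.

**Table I.** Unguarded ADMM with an admissible module. The terms are defined in Section III.

| Module | Linear programs and other regular problems | All convex problems | Uniform rate for the squared residual |
|---|---|---|---|
| Not a gradient | fails on some | fails on some | none |
| Nonlinear gradient | converges | can fail | none |
| Symmetric linear | converges | converges | $O(1/K)$ |

### A. Our Contributions

- **Convergence.** An admissible module converges on all linear programs if and only if it is a gradient field. It then also converges on total variation, LASSO, nuclear norm and quadratic programming models, without strong convexity (Theorems 1 and 2).
- **Rates.** A module with any uniform rate, however slow, is symmetric and linear. Thus proximal ADMM is essentially the only unguarded scheme of this type that keeps the classical complexity guarantee (Theorem 3).
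- **Standard inner solvers.** Truncated conjugate gradients (CG) and one Gauss–Seidel sweep can make ADMM diverge for every matrix on which they are inexact (Theorem 4 and Corollary 2).

## II. Review on Existing ADMMs

**Controlled errors.** ADMM tolerates summable errors [4], and relative errors combined with a correction [5], [6]. The tests in [1], [7] require a fixed reduction of the warm-start residual, by a factor that depends on the problem. Liu, Xu and Yin [8] allow a fixed, sufficiently large number of inner steps under strong convexity and further assumptions.

**Linear modules.** Suitable symmetric linear iterations amount to a proximal term and need no error control [9], [10]. The non-ergodic $O(1/K)$ rate goes back to [11], and the sharp factor $4/3$ for linearized ADMM to [12]. Hence the last row of Table I is essentially known, and we include a short proof for completeness. The three-block counterexample of [13] shows that a particular Gauss–Seidel sweep can be unstable.

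**Nonlinear modules.** Plug-and-play methods replace the $y$-step by a denoiser and converge to fixed points under conditions on it [14]. Closer to this work, Laude and Patrinos [15] precondition the proximal point method by the gradient of a convex function. They prove subsequential convergence by measuring progress in the dual space. Our Proposition 1 is an ADMM counterpart of that idea. To our knowledge, necessary conditions for general nonlinear modules have not been given before.

**Tools.** We build counterexamples by convex interpolation [16], and we use harmonic cycles as [17] does for the heavy-ball method. The correlation function of Section IV is a form of the describing function of control theory. The instability in Theorem 4 is related to that of Nesterov's ODE under non-conservative forces, which [18] proves by averaging.

## III. ADMM with an Unguarded Module

### A. The Scheme

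Rescale the constraint so that the penalty parameter is $1$, and let $u$ be the scaled multiplier. We study

$$\begin{aligned}
v^k&=\nabla f(x^k)+A^\top(u^k+Ax^k+By^k-b),\\
x^{k+1}&=x^k-\Psi(v^k),\\
y^{k+1}&\in\arg\min_y\ g(y)+\tfrac12\|Ax^{k+1}+By-b+u^k\|^2,\\
u^{k+1}&=u^k+Ax^{k+1}+By^{k+1}-b.
\end{aligned}\tag{2}$$

Here $v^k$ is the gradient of the $x$-subproblem at the warm start. If this subproblem is quadratic with Hessian $H$, exact ADMM has $\Psi=H^{-1}$. Stationary iterations, multigrid cycles, Krylov methods and learned residual correctors all fit (2).

A **module** is a continuous map $\Psi:\mathbb R^n\to\mathbb R^n$ with $\langle v,\Psi(v)\rangle>0$ for $v\ne0$. This implies $\Psi(0)=0$. When $x\in(\mathbb R^n)^N$, the module acts on each of the $N$ blocks, as it would on patches, channels or agents. The number $N$ is arbitrary.

The blockwise substitution $x\mapsto H^{1/2}x$ replaces $\Psi$ by $H^{1/2}\Psi(H^{1/2}\,\cdot)$. It preserves the properties of being a gradient and of being symmetric linear. We therefore normalize $H=I$, except in Theorem 4 and Corollary 2.

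**Assumption 1.** We have $f(x)=l(Qx)$, where $l$ is convex with $1$-Lipschitz gradient, and $Q^\top Q+A^\top A\preceq I$. The function $g$ is closed, proper and convex. The $y$-subproblems are solvable, and the KKT set $\Omega^*$ is nonempty.

A module is **admissible** if it is $\mu$-strongly monotone and $L$-Lipschitz with

$$0<\mu\le L<1+\mu/4.\tag{3}$$

This covers every strongly monotone nonexpansive module. It also covers every module whose error map $I-\Psi$ has Lipschitz constant below $1/5$. Only our positive results use (3).

### B. Residuals and Problem Classes

Write $w=(x,y,u)$ and

$$s^k=\nabla f(x^k)+A^\top u^k,\qquad r^k=Ax^k+By^k-b,\qquad R_k^2=\|s^k\|^2+\|r^k\|^2.$$

For $k\ge1$ we have $r^k=u^k-u^{k-1}$ and $-B^\top u^k\in\partial g(y^k)$. Hence $t^k=(s^k,0,-r^k)$ belongs to $T(w^k)$, where

$$T(w)=\big(\nabla f(x)+A^\top u,\ \partial g(y)+B^\top u,\ b-Ax-By\big)$$

is the maximal monotone KKT operator. We say that (2) **converges** if $R_k\to0$ from every initial point. Put

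$$D_0=\inf_{w^*\in\Omega^*}\big\|\big(x^0-x^*,\,B(y^0-y^*),\,u^0-u^*\big)\big\|.$$

A module has a **uniform rate** if there are numbers $\varrho_K\to0$ such that $\min_{1\le k\le K}R_k\le\varrho_KD_0$ for every problem satisfying Assumption 1 and every initial point.

A problem is **regular** if $f+g=F_1+F_2$, where $F_1$ is convex and piecewise linear-quadratic, and $F_2$ is convex and globally Lipschitz. Polyhedral constraints may be included in $F_1$.

A **test problem** has $f=0$, $Ax=(x,0)$, $B=-I$, $b=0$, and a closed convex $g$ with $g\ge0=g(0)$. It satisfies Assumption 1, it has $0\in\Omega^*$, and $\Psi=I$ solves its $x$-subproblem exactly. It is **polyhedral** if $g$ is a maximum of finitely many affine functions, in which case it is a linear program.

## IV. Theoretical Investigations

All proofs are in the Appendix. In the first two propositions, Assumption 1 holds and $\Psi=\nabla\psi$ is admissible. We take $\psi(0)=0$ and sum $\psi$ over the blocks. Define

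$$E_k=\psi(s^k)+\tfrac12\|r^k\|^2-\tfrac\mu4\|A^\top r^k\|^2.$$

Since (3) gives $\mu<4/3$, this energy is bounded above and below by positive multiples of $R_k^2$.

**Proposition 1.** *Let $\chi^k=\nabla l(Qx^k)-\nabla l(Qx^{k+1})$ and*

$$S_k=\|r^{k+1}-r^k\|^2+2\|\chi^k\|^2+\tfrac\mu2\big(\|A^\top r^k\|^2+\|A^\top r^{k+1}\|^2\big).$$

*Then $E_k-E_{k+1}\ge\frac12\big(1-\frac{L}{1+\mu/4}\big)S_k$ for all $k\ge1$.*

The energy can still stall at a positive level. The next estimate shows that the iterates then travel a long way against the residual.

**Proposition 2.** *There are $c_1,C_1>0$, depending only on $\mu$ and $L$, such that for all $k,m\ge1$,*

$$\langle t^{k+m},w^k-w^{k+m}\rangle\ge c_1mE_{k+m}-C_1m^2(E_k-E_{k+m}).\tag{4}$$

On regular problems such travel cannot continue forever.

**Theorem 1.** *Let $\Psi$ be an admissible gradient module. Let the problem be regular and satisfy Assumption 1. Then, from every initial point:*

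1. *$R_k\to0$.*
2. *If $\Omega^*$ is bounded, then $\operatorname{dist}(w^k,\Omega^*)\to0$ and $f(x^k)+g(y^k)$ tends to the optimal value.*
3. *If $F_2=0$, then $R_k$ and the objective error tend to zero R-linearly, whether or not $\Omega^*$ is bounded.*

For the converse we probe the module with periodic signals. A **loop** is an $\mathbb R^n$-valued trigonometric polynomial $V$. Its correlation function is

$$\rho_V(\tau)=\frac1{2\pi}\int_0^{2\pi}\langle V(\phi-\tau),\Psi(V(\phi))\rangle\,d\phi
=a_0+\sum_{h\ge1}(a_h\cos h\tau+q_h\sin h\tau).$$

Only frequencies of $V$ occur in this sum. With a bar denoting the mean over $\phi$,

$$a_0=\langle\overline V,\overline{\Psi(V)}\rangle,\qquad \sum_h hq_h=\rho_V'(0)=-\frac1{2\pi}\oint\langle\Psi(V),dV\rangle.\tag{5}$$

If $V$ is even, all $q_h$ vanish. For a symmetric linear module, $a_0\ge0$ and all $q_h$ vanish for every loop. Every other module violates one of these properties.

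**Proposition 3.** *Let $\Psi$ be a module. In parts 2 and 3, let $U$ be an open ball about $0$ on which $\Psi$ is not linear.*

1. *If $\Psi$ is not a gradient, some loop of degree one has $q_1>0$. If $\Psi$ is also linear, this loop can be chosen with mean zero.*
2. *Some even loop in $U$ has $a_0<0$.*
3. *If $\Psi$ is a gradient, some loop in $U$ has $q_1>0$, has $q_j=-q_1/j$ for one $j\ge2$, and has all other $q_h$ equal to zero.*

The first loop feeds energy into an oscillation. The second turns an oscillation into a drift that increases the objective. The third moves energy from a high frequency to a low one.

**Theorem 2.** *Let $\Psi$ be any module that is not a gradient. There are a polyhedral test problem and an initial point for which $\|r^k\|$ is a positive constant. If $\Psi$ is nonlinear, then in addition $g(y^k)\to+\infty$.*

**Theorem 3.** *Let $\Psi$ be a module.*

1. *If $\Psi$ is not symmetric linear, there is $\varepsilon>0$ with the following property. For every $K$, some polyhedral test problem and initial point satisfy $\|r^k\|\ge\varepsilon D_0>0$ for all $1\le k\le K$.*
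2. *If $\Psi$ is a gradient that equals a nonlinear polynomial on a ball about $0$, then one finite-dimensional test problem has a trajectory with $\inf_k\|r^k\|>0$ and $g(y^k)\to+\infty$.*
3. *If $\Psi$ is admissible and symmetric linear, then $R_K^2\le CD_0^2/K$ under Assumption 1, where $C$ depends only on $\mu$ and $L$.*

Theorems 1–3 immediately give the classification.

**Corollary 1.** *An admissible module converges on all regular problems satisfying Assumption 1 if and only if it is a gradient. It has a uniform rate if and only if it is symmetric linear.*

**Remark 1.** Regularity cannot be dropped from Theorem 1. Take $n=1$ and $\Psi(v)=v+v^2/20$ on $[-1,1]$, extended by its tangent lines. This is an admissible gradient module, and Theorem 3(2) applies to it.

**Remark 2.** For $\mu=L$, condition (3) reads $L<4/3$, and this is sharp. Take $f=0$, $A=1$, $B=-1$, $b=0$, let $g$ be the indicator of $\{0\}$, and let $\Psi(v)=4v/3$. Then (2) admits $u^k=(-1)^k$.

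The counterexamples above use many blocks. For a **homogeneous** module, meaning $\Psi(tv)=t\Psi(v)$ for all real $t$, one block suffices and the divergence is robust.

**Theorem 4.** *Let $\Psi$ be a homogeneous module that maps a subspace $\mathcal U$ into itself. Suppose that at some $a\in\mathcal U$ the restriction $\Psi|_{\mathcal U}$ has a derivative $J$ with*

$$J+J^\top\succ0,\qquad J^\top a\ne Ja.\tag{6}$$

*Then for every $H\succ0$ there is a matrix $A$ with $A^\top A=H$ for which the following holds. On the problem with $N=1$, $f=0$, $B=-I$, $b=0$ and*

$$g(y)=\iota_{\{0\}}(y_1)+\tfrac12y_2^2,$$

*$R_k$ grows geometrically for a nonempty open set of initial points. Here $\iota$ denotes the indicator function. Every admissible homogeneous module that is not a gradient satisfies (6).*

## V. Applications

**Truncated inner solvers.** Let $\Psi(v)$ be the result of $m$ CG steps for $Hz=v$, started at zero. If the $x$-subproblem has Hessian $H$, then (2) is ADMM with $m$ warm-started CG steps.

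**Corollary 2.** *Let $H\succ0$ have more than $m\ge1$ distinct eigenvalues. There is an equality-constrained least-squares problem with $x$-subproblem matrix $H$ on which ADMM with $m$ warm-started CG steps diverges geometrically, from an open set of initial points. The same holds for one Gauss–Seidel sweep whenever $H\succ0$ is not diagonal.*

Both conditions are sharp, since otherwise the inner solver is exact. The matrix $H$ may be arbitrarily close to $I$. Thus divergence can occur even when every inner solve reduces its error by an arbitrarily large factor.

**Learned modules for imaging.** The total variation and rain removal models of [1] are piecewise linear-quadratic. Normalize them as in Assumption 1, and take $\Psi(v)=v+\nabla\mathcal N(v)$. Here $\mathcal N$ is any scalar network with $\nabla\mathcal N(0)=0$ whose gradient has Lipschitz constant below $1/5$. Theorem 1 gives linear convergence to the optimal value of the original model, with no acceptance test. Isotropic total variation, group norms and the nuclear norm are Lipschitz, so parts 1 and 2 of that theorem cover them.

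## VI. Conclusions

We classified the admissible residual modules that ADMM can use without a guard. Convergence on the usual models requires exactly a gradient field, and a uniform rate requires exactly a symmetric linear map. Some safeguard, such as that of [1], is therefore necessary for a nonlinear module to retain the classical rate.

The classification concerns fixed, memoryless modules. For non-homogeneous modules the counterexamples use several blocks, and in Theorem 3(1) their number may grow with $K$. We do not know whether every nonlinear gradient module fails on a single finite-dimensional convex problem.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change between lines. We identify $\mathbb C$ with $\mathbb R^2$.

### A. Proof of Proposition 1

Put $d=\Psi(v^k)$, $e=r^{k+1}-r^k$ and $\chi=\chi^k$. Then $B(y^{k+1}-y^k)=e+Ad$. Monotonicity of $\partial g$ gives $\langle r^{k+1},e+Ad\rangle\le0$, that is,

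$$\tfrac12\|r^{k+1}\|^2-\tfrac12\|r^k\|^2\le-\tfrac12\|e\|^2-\langle d,A^\top r^{k+1}\rangle.$$

We also have

$$v^k-s^k=A^\top r^k,\qquad s^{k+1}-v^k=A^\top e-Q^\top\chi=:\xi.$$

Apply smoothness and strong convexity of $\psi$, both at $v^k$, to obtain

$$\psi(s^{k+1})-\psi(s^k)\le\langle d,A^\top r^{k+1}-Q^\top\chi\rangle+\tfrac L2\|\xi\|^2-\tfrac\mu2\|A^\top r^k\|^2.$$

Cocoercivity of $\nabla l$ gives $\langle Qd,\chi\rangle\ge\|\chi\|^2$. Adding the inequalities yields

$$E_{k+1}-E_k\le-\tfrac12S_k+\tfrac L2\|\xi\|^2.$$

It remains to bound $\xi$. Let $\kappa=\mu/(4+\mu)$, so that $(1-\kappa)^2>1/2$. For a unit vector $z$, write

$$\langle z,\xi\rangle=(1-\kappa)\langle Az,e\rangle-\langle Qz,\chi\rangle+\kappa\langle z,A^\top e\rangle.$$

By Cauchy–Schwarz and $\|Az\|^2+\|Qz\|^2\le1$,

$$\langle z,\xi\rangle^2\le\Big((1-\kappa)^2+\frac{4\kappa^2}\mu\Big)\Big(\|e\|^2+2\|\chi\|^2+\frac\mu4\|A^\top e\|^2\Big)\le\frac{S_k}{1+\mu/4}.\qquad\blacksquare$$

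### B. Proof of Proposition 2

Write $s=s^{k+m}$ and $r=r^{k+m}$. The left side of (4) equals

$$\sum_{j=k}^{k+m-1}\big(\langle s,\Psi(v^j)\rangle+\langle r,r^{j+1}\rangle\big).$$

Since $\langle s,\Psi(s)\rangle\ge\mu\|s\|^2$, Young's inequality bounds each term below by

$$\tfrac\mu2\|s\|^2+\tfrac12\|r\|^2-C\big(\|v^j-s\|^2+\|r^{j+1}-r\|^2\big).$$

The squared norms of $s^{i+1}-s^i$, $v^i-s^i$ and $r^{i+1}-r^i$ are at most $CS_i$. By Cauchy–Schwarz and Proposition 1, the last bracket is therefore at most $Cm(E_k-E_{k+m})$. Summing over $j$ proves (4). $\blacksquare$

### C. Proof of Theorem 1

*Part 1.* Write $T=T_1+\partial F_2$. The operator $T_1$ is monotone, and its graph is a finite union of polyhedra [19, Ch. 12].

Fix $w^*\in\Omega^*$, put $t^*=0$, and let $i,j$ range over $\{1,2,\dots\}\cup\{*\}$. Split $t^i=t_1^i+t_2^i$ with $t_1^i\in T_1(w^i)$ and $t_2^i\in\partial F_2(w^i)$. The vectors $t_1^i$ are bounded, because $E_k$ is nonincreasing and $F_2$ is Lipschitz.

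By Hoffman's bound [20], a nonempty set $\{w:Gw\le z\}$ contains a point of norm at most $C_G\|z\|$. Applying this to each polyhedron in the graph gives a bounded family $\hat w^j\in T_1^{-1}(t_1^j)$. Monotonicity then gives a constant $M$ such that

$$\langle t_1^i-t_1^j,w^i\rangle\ge\langle t_1^i-t_1^j,\hat w^j\rangle\ge-M\qquad\text{for all }i,j.$$

Consequently $\Sigma(w)=F_2(w)+\sup_j\langle t_1^j,w\rangle$ satisfies

$$\Sigma(w)\ge\Sigma(w^i)+\langle t^i,w-w^i\rangle-M\qquad\text{for all }w,i.$$

The choice $i=*$ shows that $\Sigma$ is bounded below. Let $E_\infty=\lim E_k$. Taking $i=k+m$ and $w=w^k$, and using (4), gives for fixed $m$

$$\Sigma(w^k)-\Sigma(w^{k+m})\ge c_1mE_\infty-M-o(1)\qquad(k\to\infty).$$

If $E_\infty>0$, a large $m$ forces $\Sigma(w^{jm})\to-\infty$, a contradiction. Hence $R_k\to0$.

*Part 2.* A maximal monotone operator on a Euclidean space is locally bounded at any point where its value is nonempty and bounded [19, Ch. 12]. Apply this to $T^{-1}$ at $0$. Then $(w^k)$ is bounded, and its cluster points lie in $\Omega^*$. If $F^*$ is the optimal value, convexity gives

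$$-\langle u^*,r^k\rangle\le f(x^k)+g(y^k)-F^*\le\langle s^k,x^k-x^*\rangle-\langle u^k,r^k\rangle,\tag{7}$$

and both bounds tend to zero.

*Part 3.* A set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz [21]. Thus, for large $k$, there is $\bar w^k\in\Omega^*$ with $\|w^k-\bar w^k\|\le CR_k$. Monotonicity gives

$$\langle t^{k+m},w^k-w^{k+m}\rangle\le\langle t^{k+m},w^k-\bar w^k\rangle\le C_2E_k,$$

with $C_2$ independent of $m$. By (4),

$$(c_1m+C_1m^2)E_{k+m}\le(C_2+C_1m^2)E_k.$$

Any $m>C_2/c_1$ gives geometric decay. The increments of $x^k$ and $u^k$ are then summable, so (7) gives geometric decay of the objective error. $\blacksquare$

### D. Proof of Proposition 3

*Part 1.* Suppose $\Psi$ has zero circulation around every circle. Then so do its mollifications. Shrinking the circles shows that their Jacobians are symmetric, so they are gradients. Their locally uniform limit $\Psi$ is then a gradient too.

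Hence some circle has nonzero circulation. By (5), one of its orientations has $q_1>0$. For linear $\Psi$ the circulation does not depend on the center.

*Part 2.* Suppose that $\sum_i\pi_i\Psi(v_i)=0$ for every finite convex combination $\sum_i\pi_iv_i=0$ of points of $U$. Two-point combinations show that $\Psi$ is homogeneous on $U$. Three-point combinations show that it is additive near $0$. It is then linear on $U$, which is excluded.

So some such combination has $\sum_i\pi_i\Psi(v_i)\ne0$. Take an even periodic step function with values $v_i$ in proportions $\pi_i$. Its Fejér means are even loops of mean zero. They take values in the convex hull of the $v_i$ and converge almost everywhere. One of them, $V$, therefore has $d=\overline{\Psi(V)}\ne0$. For small $\varepsilon>0$, the loop $V-\varepsilon d$ has $a_0=-\varepsilon(\|d\|^2+o(1))<0$.

*Part 3.* There is a segment $[v_0-e,v_0+e]\subset U$ on which $\Psi$ is not affine. Thus

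$$e'=\overline{\Psi(v_0+e\cos\phi)\cos j\phi}\ne0\quad\text{for some }j\ge2.$$

For small $\varepsilon>0$, the loop $v_0+e\cos\phi+\varepsilon e'\sin j\phi$ has $q_j=-\varepsilon(\|e'\|^2+o(1))<0$. Its circulation vanishes, so (5) gives $q_1+jq_j=0$. $\blacksquare$

### E. Proof of Theorem 2

*Preparations.* Given sequences $s^k$ and $p^k$ and an initial $x$, define

$$u^k=(s^k,p^k),\qquad x^{k+1}=x^k-\Psi(2s^k-s^{k-1}),\qquad y^k=(x^k,0)-u^k+u^{k-1}.\tag{8}$$

If $u^k\in\partial g(y^k)$ for the indices considered, substitution shows that (8) is a trajectory of (2) on the test problem defined by $g$.

A *bank* is a finite list of loops, with repetitions allowed. Its correlation function is the sum of theirs. Replacing $V(\phi)$ by $V(h\phi)$ replaces $\rho_V(\tau)$ by $\rho_V(h\tau)$. For $e\ne0$, the loop $e\cos h\phi$ has $a_h>0$ and no other nonzero coefficient. By adding such loops we can make any $a_h$ with $h\ge1$ positive, without changing other coefficients.

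*The bank.* Suppose first that $\Psi$ is nonlinear. Let $m$ be the degree of the loop in Proposition 3(2). Take the loop of Proposition 3(1) at speeds $1,\dots,m$. Add enough copies of the loop of Proposition 3(2), and then enough cosine loops. The resulting bank has degree at most $m$, and

$$a_0<0,\qquad a_h>0,\quad q_h>0\quad(1\le h\le m).$$

If $\Psi$ is linear, use $m=1$ and loops of mean zero, so that $a_0=0$ and $a_1,q_1>0$.

*The trajectory.* Let $P$ be a large integer and $\omega=2\pi/P$. Use $P$ blocks for each loop $V$, and put

$$s^k=\big(V(\omega(j+k))\big)_{V,\;j\in\mathbb Z/P\mathbb Z}.$$

With $\tau=\omega(l-k)$,

$$\langle s^k,\Psi(2s^l-s^{l-1})\rangle=P\Big[a_0^P+\sum_{h=1}^m(a_h^P\cos h\tau+q_h^P\sin h\tau)\Big].$$

By uniform continuity and convergence of Riemann sums, these coefficients tend to those of the bank as $P\to\infty$.

Averaging over $j$ gives orthogonal decompositions $s^k=\bar s+\tilde s^k$ and $\Psi(2s^k-s^{k-1})=\bar d+\tilde d^k$. The barred terms do not depend on $k$, and $\langle\bar s,\bar d\rangle=Pa_0^P$. The other terms are $P$-periodic with time average zero.

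Take $x^k=-k\bar d+\tilde x^k$, where $\tilde x^k$ is the periodic solution of $\tilde x^{k+1}-\tilde x^k=-\tilde d^k$ with average zero. Then

$$\langle\tilde s^k,x^l\rangle=P\sum_h\operatorname{Re}\frac{(a_h^P-\mathrm iq_h^P)e^{\mathrm ih\tau}}{1-e^{\mathrm ih\omega}},$$

since both sides have the same increments in $l$ and average zero. The function $\langle\tilde s^k,s^l-s^{l-1}\rangle$ is a trigonometric polynomial in $\tau$ with frequencies $1,\dots,m$ and coefficients $O(P)$. Therefore

$$\langle\tilde s^k,x^l-s^l+s^{l-1}\rangle=\sum_h(\alpha_h\cos h\tau-\beta_h\sin h\tau),$$

where

$$\alpha_h=\frac P{h\omega}(q_h+o(1)),\qquad\beta_h=\frac P{h\omega}(a_h+o(1)).$$

Define $p^k\in\mathbb C^m$ by $p_h^k=(\beta_h/\sin h\omega)^{1/2}e^{\mathrm ih\omega k}$. Then

$$\langle p_h^k,p_h^{l-1}-p_h^l\rangle=\beta_h\sin h\tau-\beta_h\tan(h\omega/2)\cos h\tau.$$

For $\tilde u^k=(\tilde s^k,p^k)$, the sine terms cancel:

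$$\langle\tilde u^k,y^l\rangle=\sum_h\big(\alpha_h-\beta_h\tan(h\omega/2)\big)\cos h\tau.$$

For large $P$ all these coefficients are positive. Hence $k=l$ maximizes the left side.

*The problem.* Set

$$g(y)=\max\{0,\langle(\bar s,0),y\rangle\}+\max_{0\le k<P}\langle\tilde u^k,y\rangle.$$

The vectors $\tilde u^k$ sum to zero, so $g\ge0=g(0)$. For $l\ge0$ we have $\langle(\bar s,0),y^l\rangle=-lPa_0^P\ge0$. Thus $u^l\in\partial g(y^l)$.

By shift symmetry, $\|r^l\|=\|u^l-u^{l-1}\|$ is a positive constant. For nonlinear $\Psi$ we have $a_0^P<0$, so $g(y^l)\to+\infty$. $\blacksquare$

### F. Proof of Theorem 3, Parts 1 and 2

By Theorem 2 we may assume that $\Psi$ is a nonlinear gradient. We construct an oscillation that slows down without decaying. We first use a continuum of blocks and then sample it.

*Step 1: the bank.* Combine the loop of Proposition 3(3), enough copies of the loop of Proposition 3(2), and small cosine loops. We obtain a bank in $U$ with $a_0<0$ and with all $a_h>0$ up to its degree. Its only nonzero sine coefficients are $q_1>0$ and $q_j=-q_1/j$. The function

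$$W_0(\tau)=\sum_h\frac{q_h}h(1-\cos h\tau)=2q_1\Big(\sin^2\frac\tau2-\frac1{j^2}\sin^2\frac{j\tau}2\Big)$$

is positive off $2\pi\mathbb Z$, and $W_0''(\tau)\ge c\tau^2$ near $0$. Hence $W_0(\tau)\ge c\operatorname{dist}(\tau,2\pi\mathbb Z)^4$.

Give each loop $V$ two copies of $L^2(\mathbb T;\mathbb R^n)$, where the circle $\mathbb T$ has normalized measure and $\Psi$ acts pointwise. Let $\mathbf v(\theta)$ have components $V(\cdot+\theta)$ and $V(\cdot+\sqrt2\theta)$, and let $\bar v$ be its constant part. After renaming coefficients,

$$\langle\mathbf v(\alpha),\Psi(\mathbf v(\alpha+\tau))\rangle=\rho(\tau)=a_0+\sum_\nu(a_\nu\cos\nu\tau+q_\nu\sin\nu\tau).\tag{9}$$

Here $\nu$ runs over the frequencies $h$ and $\sqrt2h$, and $a_0<0<a_\nu$. Put

$$W(\tau)=\sum_\nu\frac{q_\nu}\nu(1-\cos\nu\tau)=W_0(\tau)+\frac{W_0(\sqrt2\tau)}{\sqrt2}.$$

For integers $i\ne0$ we have $\operatorname{dist}(\sqrt2\,i,\mathbb Z)\ge1/(4|i|)$. So there is $\tau_0>0$ with

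$$W''(\tau)\ge c\tau^2\quad(|\tau|\le\tau_0),\qquad W(\tau)\ge c\tau^{-4}\quad(|\tau|\ge\tau_0).\tag{10}$$

*Step 2: the trajectory.* Let $\theta_k=\max(k,0)^{1/3}$, $\ell_k=3k^{2/3}$ and $v^k=\mathbf v(\theta_k)$. Define

$$s^k=\sum_{i\ge0}2^{-i-1}v^{k-i},\qquad Z_\nu^k=\sum_{0\le i<k}e^{\mathrm i\nu\theta_i},\qquad p_\nu^k=\sqrt{a_\nu}\,Z_\nu^k.$$

Then $2s^k-s^{k-1}=v^k$. Define $x^k,y^k,u^k$ by (8), with $x^0=0$.

The map $t\mapsto\mathbf v(t^{1/3})$ has first derivative $O(t^{-2/3})$ and second derivative $O(t^{-4/3})$. The same holds for $t\mapsto e^{\mathrm i\nu t^{1/3}}$. Writing $\Delta$ for the forward difference, we get $s^k=v^k+O(k^{-2/3})$ and

$$\begin{aligned}
\Delta u^k&=\big(\mathbf v'(\theta_k)/\ell_k,\ (\sqrt{a_\nu}e^{\mathrm i\nu\theta_k})_\nu\big)+O(k^{-4/3}),\\
\Delta y^k&=-\big(\Psi(v^k),\ (\mathrm i\nu\sqrt{a_\nu}e^{\mathrm i\nu\theta_k}/\ell_k)_\nu\big)+O(k^{-4/3}).
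\end{aligned}\tag{11}$$

The sum $Z_\nu^k$ differs from $\int_0^ke^{\mathrm i\nu t^{1/3}}dt$ by at most the total variation $\nu k^{1/3}$. Substituting $t=\theta^3$ and integrating by parts gives

$$Z_\nu^k=\frac{\ell_k}{\mathrm i\nu}e^{\mathrm i\nu\theta_k}+O(k^{1/3}).\tag{12}$$

Define numbers $g_k$ by $g_1=0$ and $\Delta g_k=\frac12\langle u^k+u^{k+1},\Delta y^k\rangle$. Put

$$\mathcal B(k,l)=g_l-g_k-\langle u^k,y^l-y^k\rangle,\qquad\Lambda(i,j)=\langle\Delta u^i,\Delta y^j\rangle.$$

A convex function can interpolate these data if all $\mathcal B(k,l)\ge0$. For $k<l$,

$$\mathcal B(k,l)=\sum_{k\le i<j<l}\Lambda(i,j)+\tfrac12\sum_{k\le j<l}\Lambda(j,j).\tag{13}$$

The same formula, with $\Lambda$ transposed, gives $\mathcal B(l,k)$. In both cases the weights sum to $(l-k)^2/2$.

*Step 3: nearby indices.* Let $\tau=\theta_j-\theta_i$ satisfy $|\tau|\le\tau_0$, and put $M=\max(i,j)$. By (9) and (11),

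$$\Lambda(i,j)=\frac{W''(\tau)}{\ell_i}+\Big(\frac1{\ell_j}-\frac1{\ell_i}\Big)\sum_\nu\nu a_\nu\sin\nu\tau+O(M^{-4/3}).$$

The middle term is $O(\tau^2/M)$. By (10), the first term dominates it for large indices. Thus

$$\Lambda(i,j)\ge-CM^{-4/3}.\tag{14}$$

*Step 4: arbitrary indices.* Now let $\tau=\theta_l-\theta_k$, $M=\max(k,l)$ and $\tilde u^k=u^k-(\bar v,0)$. From (9) and (12),

$$\begin{aligned}
\langle s^k-\bar v,x^l\rangle&=\ell_l\sum_\nu\frac{q_\nu\cos\nu\tau-a_\nu\sin\nu\tau}\nu+O(M^{1/3}+\ell_l/\ell_k),\\
\langle p^k,p^{l-1}-p^l\rangle&=\ell_k\sum_\nu\frac{a_\nu\sin\nu\tau}\nu+O(M^{1/3}+\ell_k/\ell_l).
\end{aligned}$$

The two ratios arise from replacing $\theta_{k-i}$ by $\theta_k$, and $\theta_{l-1}$ by $\theta_l$. Both are at most $1+|\ell_l-\ell_k|$, and $|\ell_l-\ell_k|\le6M^{1/3}|\tau|$. Since $s^k$ is bounded,

$$\langle\tilde u^k,y^l\rangle=\ell_M\sum_\nu\frac{q_\nu}\nu\cos\nu\tau+O\big(M^{1/3}(1+|\tau|)\big).$$

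By (11) and (12), the two components of $\langle\tilde u^j,\Delta y^j\rangle$ equal $-\sum_\nu a_\nu$ and $+\sum_\nu a_\nu$, up to $O(j^{-1/3})$. Also $\Lambda(j,j)=O(j^{-4/3})$ and $\langle(\bar v,0),\Delta y^j\rangle=-a_0$. Therefore

$$\Delta g_j=-a_0+O(j^{-1/3}).\tag{15}$$

These errors sum to $O(|\ell_l-\ell_k|)$ between $k$ and $l$. The terms in $a_0$ cancel in $\mathcal B$, and we obtain

$$\mathcal B(k,l)=3M^{2/3}W(\tau)+O\big(M^{1/3}(1+|\tau|)\big).\tag{16}$$

*Step 5: absorbing the errors.* Append one more copy of $L^2(\mathbb T;\mathbb R^n)$. On it, use (8) with the constant functions

$$s^k_{\rm new}=(1+k^{-1/30})e\qquad(k\ge1).$$

Choose $e\ne0$ so small that $\gamma=\langle e,\Psi(e)\rangle<-a_0$. The quantities $g_k$, $\Lambda$ and $\mathcal B$ add over components.

On the new component $\Delta y^j\to-\Psi(e)$. It therefore adds at least $c\,i^{-31/30}$ to $\Lambda(i,j)$ for all large $i,j$. By (13) and $|l-k|\ge M^{2/3}|\tau|$, it adds at least

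$$cM^{-31/30}(l-k)^2\ge cM^{3/10}\tau^2\tag{17}$$

to $\mathcal B(k,l)$. From now on all quantities include this component.

We claim that $\mathcal B(k,l)>0$ for distinct $k,l\ge k_0$, if $k_0$ is large. For $|\tau|\le\tau_0$ this follows from (13) and (14), because $31/30<4/3$. For $|\tau|\ge\tau_0$, combine (10), (16) and (17), and apply the AM–GM inequality with weights $1/6$ and $5/6$:

$$\mathcal B(k,l)\ge cM^{2/3}\tau^{-4}+cM^{3/10}\tau^2-CM^{1/3}|\tau|\ge\big(cM^{13/36}-CM^{1/3}\big)|\tau|>0.$$

*Step 6: the problem.* By (15) and Step 5, $g_k=(-a_0-\gamma)k+o(k)\to+\infty$. Moreover,

$$g_k-\langle u^k,y^k\rangle=g_{k_0}-\langle u^k,y^{k_0}\rangle-\mathcal B(k,k_0)\le Ck^{2/3}-ck^{29/30}\to-\infty.$$

Hence there is $k_1$ such that, for distinct $k,l\ge k_1$,

$$\mathcal B(k,l)>0,\qquad g_k>0,\qquad g_k-\langle u^k,y^k\rangle<0.\tag{18}$$

For any set $\mathcal I$ of indices $k\ge k_1$, define

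$$g(y)=\max\Big\{0,\ \sup_{k\in\mathcal I}\big(g_k+\langle u^k,y-y^k\rangle\big)\Big\}.$$

This function is closed and convex. By (18), $g\ge0=g(0)$, and for $k\in\mathcal I$ we have $g(y^k)=g_k$ and $u^k\in\partial g(y^k)$. Also $\|r^k\|^2\ge\sum_\nu a_\nu$ for every $k\ge k_1$.

*Step 7: finitely many blocks.* All functions on $\mathbb T$ used above are continuous, and (8) holds pointwise. Restrict them to $P$ equally spaced points with normalized counting measure, and keep the numbers $g_k$. Every inner product converges to its previous value as $P\to\infty$.

For $\mathcal I=\{k_1,\dots,k_1+K\}$, the finitely many strict inequalities (18) persist when $P$ is large. Multiplying the inner product and $g$ by $P$ leaves subgradients unchanged and makes the norm on the blocks Euclidean. With orthonormal coordinates for $p$, we obtain a polyhedral test problem. Starting at $w^{k_1}$ proves part 1 with

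$$\varepsilon=\frac{(\sum_\nu a_\nu)^{1/2}}{2\|w^{k_1}\|},$$

where the norm is the one before sampling. This number does not depend on $K$.

For part 2, let $U$ be the ball on which $\Psi$ is polynomial. All functions above are then trigonometric polynomials, with degrees bounded independently of $k$. A single large $P$ reproduces all inner products exactly, so we may take $\mathcal I=\{k:k\ge k_1\}$. $\blacksquare$

### G. Proof of Theorem 3, Part 3

Write $\Psi=M^{-1}$, so that $L^{-1}I\preceq M\preceq\mu^{-1}I$. Fix $w^*\in\Omega^*$, and put $\hat x^k=x^k-x^*$, $\hat u^k=u^k-u^*$ and $z^k=B(y^k-y^*)$. For $k\ge1$,

$$\langle\hat u^k,z^k\rangle\le0,\qquad A\hat x^k+\hat u^{k-1}=\hat u^k-z^k,\qquad z^k=r^k-A\hat x^k.\tag{19}$$

Consider the usual primal–dual quadratic form

$$G_k=\|\hat x^k\|_M^2+2\langle A\hat x^k,\hat u^{k-1}\rangle+\|\hat u^{k-1}\|^2.$$

By (19),

$$G_k\ge\|\hat x^k\|_M^2-\|A\hat x^k\|^2+\|z^k\|^2\ge-L\|r^k\|^2.$$

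With $d=\Psi(v^k)$ and $Md=s^k+A^\top r^k$, expansion gives

$$\begin{aligned}
G_k-G_{k+1}={}&\|d\|_M^2-2\langle d,A^\top r^k\rangle+\|r^k\|^2-2\langle\hat u^k,z^k\rangle\\
&+2\langle\nabla f(x^k)-\nabla f(x^*),\hat x^{k+1}\rangle.
\end{aligned}$$

By convexity, the last inner product is at least $-\langle\nabla f(x^k)-\nabla f(x^{k+1}),d\rangle\ge-\|\chi^k\|\|d\|$. Young's inequality gives $G_k-G_{k+1}\ge cE_k-CS_k$. Summing and using Proposition 1,

$$KE_K\le\sum_{k=1}^KE_k\le C(|G_1|+E_1).$$

Let $D=\|(\hat x^0,z^0,\hat u^0)\|$. Then $\|\hat x^1\|\le CD$, and (19) gives $\|\hat u^1\|^2+\|z^1\|^2\le\|A\hat x^1+\hat u^0\|^2$. Hence $|G_1|+E_1\le CD^2$. Taking the infimum over $w^*$ completes the proof. $\blacksquare$

### H. Proof of Theorem 4

*Reduction.* Homogeneity gives $\Psi(a)=Ja$. Scale $a$ so that $\langle a,Ja\rangle=1$. The vectors $Ja$ and $J^\top a$ are distinct and have the same nonzero inner product with $a$, so they are linearly independent. Choose $e\in\mathcal U$ such that

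$$\kappa=\langle a,Je\rangle\quad\text{and}\quad\kappa'=\langle e,Ja\rangle$$

have opposite signs. Then $a$ and $e$ are independent, and $\nu=\langle e,Je\rangle>0$. Write

$$\Phi(t,s):=\big(\langle a,\Psi(ta+se)\rangle,\langle e,\Psi(ta+se)\rangle\big)=(t+\kappa s,\ \kappa't+\nu s)+s\,\epsilon(t,s).$$

By homogeneity and differentiability at $a$, the remainder $\epsilon$ is bounded and tends to zero as $s/t\to0$.

For a large integer $P$, let $h=2\pi/P$ and $\delta=\sqrt h$. Let $A$ consist of the row $ha^\top$, the row $\sqrt{h\delta}\,e^\top$, and the block

$$A_3=(H-h^2aa^\top-h\delta ee^\top)^{1/2}.$$

Then $A^\top A=H$. After two steps every trajectory lies in the invariant set where $y_1=0$, $y_2=u_2$, $u_3=0$ and $y_3=A_3x$. On this set, with $z=(\langle a,x\rangle,\langle e,x\rangle)$, the iteration reads

$$z^{k+1}=z^k-h\Phi(u_1^k+hz_1^k,\ \delta z_2^k),\qquad u_1^{k+1}=u_1^k+hz_1^{k+1}.$$

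Put $\xi=u_1+\mathrm iz_1$ and $\zeta=z_2-\kappa'z_1$. For bounded $(\xi^k,\zeta^k)$,

$$\begin{aligned}
\xi^{k+1}&=e^{-\mathrm ih}\xi^k-\mathrm ih\delta z_2^k(\kappa+\epsilon_1^k)+O(h^2),\\
\zeta^{k+1}&=\zeta^k-h\delta z_2^k(\nu-\kappa\kappa'+\epsilon_2^k-\kappa'\epsilon_1^k).
\end{aligned}$$

*One period.* Suppose $|\xi^0|=1$ and $|\zeta^0|\le1$. The following estimates are uniform in these data as $P\to\infty$. Gronwall's inequality gives

$$\xi^k=e^{-\mathrm ikh}\xi^0+O(\delta),\qquad\zeta^k=\zeta^0+O(\delta)\qquad(0\le k\le P).$$

Thus $|u_1^k+hz_1^k|\ge\sqrt\delta$ for all but a fraction $O(\sqrt\delta)$ of these indices. With sums over $0\le k<P$, it follows that

$$h\sum\|\epsilon^k\|=o(1),\qquad h\sum z_1^kz_2^k=\pi\kappa'+o(1),\qquad h\sum z_2^k=2\pi\zeta^0+o(1).$$

We have $|\xi^{k+1}|^2-|\xi^k|^2=-2h\delta z_1^kz_2^k(\kappa+\epsilon_1^k)+O(h^2)$. Summing gives

$$|\xi^P|^2=1+2\pi\delta|\kappa\kappa'|+o(\delta),\qquad\zeta^P=\big(1-2\pi\delta(\nu+|\kappa\kappa'|)\big)\zeta^0+o(\delta).$$

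Fix $P$ large. By homogeneity, $P$ steps map the cone $\{|\zeta|\le|\xi|,\ \xi\ne0\}$ into its interior and multiply $|\xi|$ by at least a fixed factor greater than $1$.

Since $r_1^k=hz_1^k$ and $s^k=hu_1^ka+\sqrt{h\delta}\,u_2^ke$, we have $R_k\ge c|\xi^k|$. So $R_k$ grows geometrically. The $P$-step map of (2) is continuous. Hence the initial points that it sends into the interior of the cone form a nonempty open set.

*The last assertion.* Let $\Psi$ be admissible and homogeneous. It is differentiable almost everywhere, and $J+J^\top\succ0$ wherever it is. Suppose $J^\top v=Jv$ at almost every $v$. Then the locally Lipschitz function $\frac12\langle v,\Psi(v)\rangle$ has gradient $\Psi$ almost everywhere, and hence everywhere because $\Psi$ is continuous. So if $\Psi$ is not a gradient, (6) holds at some point. $\blacksquare$

### I. Proof of Corollary 2

The CG map is

$$\Psi(v)=H^{-1}(I-\pi_v(H))v,$$

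where $\pi_v$ minimizes $\|\pi(H)v\|_{H^{-1}}$ over polynomials of degree at most $m$ with $\pi(0)=1$. It is homogeneous. The optimality condition for $\pi_v$ gives

$$\langle v,\Psi(v)\rangle=\|v\|_{H^{-1}}^2-\min_\pi\|\pi(H)v\|_{H^{-1}}^2,\tag{20}$$

which is positive for $v\ne0$.

The map is smooth wherever $v,Hv,\dots,H^{m-1}v$ are independent. At any other point $v'$, some feasible $\pi$ has $\pi(H)v'=0$. Comparison with this $\pi$ shows that the CG error tends to zero as $v\to v'$. Thus $\Psi$ is continuous, and it is a module.

Let $\mathcal U$ be spanned by orthonormal eigenvectors for eigenvalues $\lambda_0<\dots<\lambda_m$, and use the corresponding coordinates. Near $\hat v=(0,1,\dots,1)$, the polynomial $\pi_v$ depends smoothly on the squares $v_i^2$. When $v_0=0$ it equals $\hat\pi(\lambda)=\prod_{i=1}^m(1-\lambda/\lambda_i)$. Its derivative with respect to $v$ therefore vanishes at $\hat v$, and

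$$D(\Psi|_{\mathcal U})(\hat v)=\operatorname{diag}\big((1-\hat\pi(\lambda_i))/\lambda_i\big)\succ0,$$

because $0<\hat\pi(\lambda_0)<1$.

At $a=(\varepsilon,1,\dots,1)$ with small $\varepsilon>0$, we still have $J+J^\top\succ0$ and $\sigma:=\pi_a(\lambda_0)\in(0,1)$. Differentiating (20), with the minimizing polynomial held fixed by the envelope theorem, gives

$$(Ja+J^\top a)_0=2(1-\sigma^2)\varepsilon/\lambda_0.$$

On the other hand, $2(Ja)_0=2\Psi(a)_0=2(1-\sigma)\varepsilon/\lambda_0$. Hence $J^\top a\ne Ja$, and Theorem 4 applies.

One Gauss–Seidel sweep is $\Psi=G^{-1}$, where $G$ is the lower triangular part of $H$, including the diagonal. Here $G+G^\top=H+\operatorname{diag}(H)\succ0$, so $G^{-1}$ has positive definite symmetric part. It is nonsymmetric unless $H$ is diagonal. Theorem 4 applies again. $\blacksquare$
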